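# Separation by Weaker Arithmetic in Coalgebraic μ-Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic μ-calculus with monotone polynomial inequalities is strictly more expressive than its linear fragment. We ask whether one can tell when a given formula needs its non-linear arithmetic. We show that it is ExpTime-complete to decide whether a formula is equivalent to one using only linear inequalities with rational coefficients, and more generally whether two formulae are separated by such a formula. Neither alternation depth nor guardedness is restricted. Separators, written as systems of fixpoint equations, can be computed in doubly exponential time, and doubly exponential size is sometimes necessary. The proof has two independent parts. The first is a generic reduction of separability to coalgebraic satisfiability, valid for every countable fragment whose modalities express couplings. The second is a singly exponential algorithm that decides whether two existentially defined semialgebraic sets are separated by a rational semilinear set. We also obtain ExpTime-completeness for separation by qualitative probabilistic formulae, and for separation of Presburger μ-calculus formulae by graded ones over finitely branching multigraphs.

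## 1. Introduction

Fixpoint logics for probabilistic and weighted systems combine recursion with arithmetic: their modalities constrain the probability, or the number, of successors that satisfy given formulae. The coalgebraic μ-calculus [CKP11] treats such logics uniformly. Hausmann and Schröder [HS24] have shown that its satisfiability problem is in ExpTime whenever a suitable one-step version of the problem is. Their examples include the probabilistic μ-calculus with polynomial inequalities, which they observe to be strictly more expressive than its linear fragment.

This observation does not tell us *which* formulae need non-linear arithmetic. Write $\Pr(\phi)$ for the probability that the next state satisfies $\phi$. The formula
$$\nu X.\ a\land \big(\Pr(X\land b)\cdot\Pr(X\land\neg b)\ge\tfrac14\big)$$
looks non-linear, but its inequality just says that both probabilities are $\frac12$. The formula $\mu X.\,a\lor(\Pr(X)^2>\frac12)$ has no linear equivalent with rational coefficients, but it becomes valid when $\mu$ is replaced with $\nu$. So the answer depends on the fixpoint structure as well as on the polynomials. Moreover, a linear equivalent may use any number of fixpoints, and constants that do not occur in the input, so there is no evident finite search space.

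We solve this *definability* problem together with the more general *separability* problem: given $\phi$ and $\psi$, is there a formula $\chi$ of the weaker logic with $\phi\models\chi$ and $\chi\models\neg\psi$? Our main result (Theorem 6.3) is that both problems are ExpTime-complete, and hence no harder than satisfiability, in each of the following cases.

| Models | Modalities in $\phi,\psi$ | Modalities in $\chi$ |
|---|---|---|
| Markov chains | monotone polynomial inequalities | rational linear inequalities |
| Markov chains | monotone polynomial inequalities | "with positive probability", "almost surely" |
| finitely branching multigraphs | integer linear inequalities, including comparisons | graded modalities |

In the first case, we also give doubly exponential upper and lower bounds on the size of separators written as equation systems (Theorem 6.4).

Technically, we construct a *twin functor*, whose coalgebras carry two transition structures that the weaker logic cannot distinguish. If the weaker logic is countable and expresses couplings (Definition 3.1), then $\phi$ and $\psi$ are inseparable precisely when some state satisfies $\phi$ in one structure and $\psi$ in the other. This is a coalgebraic satisfiability problem, and the criterion of [HS24] applies to it without any need for tableau rules. For linear separators, the resulting one-step problem asks whether two semialgebraic sets are separated by a rational semilinear set. We solve that problem in singly exponential time, with the dimension part of the input (Theorem 5.6).

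**Overview of the material.** Section 2 fixes the logics and recalls the results of [HS24] that we use. Section 3 introduces couplings and disjunctive automata. Section 4 proves the generic reduction. Section 5 contains the geometric algorithm and uses no modal logic. Section 6 combines the two parts and proves the lower bounds.

**Related Work.** Definability and separability have been studied for the removal of fixpoints [Ott99, JK25], for the removal of counting [KTWZ25, JK25], and for restricted classes of tree automata [CS21]. Separability can be harder than satisfiability: separating graded modal formulae by counting-free ones is 2ExpTime-complete in the presence of the universal modality [KTWZ25]. Our hypothesis on couplings excludes that fragment (Remark 4.6). We know of no earlier decidability result for any of the three cases above.

Twin coalgebras are a form of the joint consistency criteria used in [KTWZ25, JK25]. Couplings give the semantics of Moss's cover modality [Mos99], and our hypothesis is a close relative of the disjunctive bases of Enqvist and Venema [EV19]. The passage to disjunctive automata follows Janin and Walukiewicz [JW95]. Weakening their transitions one at a time is familiar from the uniform interpolation theorem of D'Agostino and Hollenberg [DH00]. In our setting a strongest weakening need not exist, and we choose one that depends on the second formula.

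On the geometric side, Dumortier et al. [DGVV99] decide whether a semialgebraic set is semilinear, which is our problem for complementary sets. Acquistapace et al. [AAB99] decide separability by a single polynomial. The frames of Section 5 are modelled on the description of orderings of $\mathbb Q^n$ by sequences of real vectors [Rob85]. Our one-step argument for integer weights adapts the analysis of jointly unbounded coordinates in [CG06, RKZ24].

## 2. The Coalgebraic μ-Calculus and Its Fragments

**Syntax and semantics.** We follow [HS24]. Fix a functor $F\colon\mathsf{Set}\to\mathsf{Set}$ and a set $\Lambda$ of modalities that is closed under duals. Each $n$-ary $\heartsuit\in\Lambda$ is interpreted by a monotone predicate lifting, that is, a natural family of monotone maps $[\![\heartsuit]\!]_C\colon(\mathcal PC)^n\to\mathcal P(FC)$, and the interpretation respects duals. Formulae are built from $\top,\bot$ and fixpoint variables using $\land,\lor$, the modalities, $\mu$ and $\nu$. Negation is defined by dualization. Unless stated otherwise, formulae are closed.

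In a coalgebra $\xi\colon C\to FC$, a state $x$ satisfies the *modal literal* $\heartsuit(\phi_1,\dots,\phi_n)$ if $\xi(x)\in[\![\heartsuit]\!]_C([\![\phi_1]\!],\dots,[\![\phi_n]\!])$. Numbers are written in binary, and the size of a modality is at least its arity. *Exponential* always means bounded by $2^{p(N)}$, for a polynomial $p$ in the input size $N$.

**Model checking games.** The model checking game for $\phi$ has positions $(x,\psi)$, with $\psi$ in the Fischer–Ladner closure of $\phi$. Player $\exists$ resolves disjunctions, player $\forall$ resolves conjunctions, and fixpoints are unfolded. Player $\exists$ wins at $\top$ and loses at $\bot$. At $(x,\heartsuit(\psi_1,\dots,\psi_n))$, she chooses sets with $\xi(x)\in[\![\heartsuit]\!]_C(D_1,\dots,D_n)$, and $\forall$ moves to some $(y,\psi_i)$ with $y\in D_i$. A player who cannot move loses. Infinite plays are decided by a parity condition on the sequence of formulae. As in every parity game, $\exists$ has one history-free strategy that wins from all her winning positions [EJ91].

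**One-step satisfiability.** Let $V$ be a finite set of variables. A *one-step pair* $(\gamma,\Theta)$ consists of a set $\Theta\subseteq\mathcal PV$ and a finite set $\gamma$ of literals $\heartsuit(a_1,\dots,a_n)$ in which each variable of $V$ occurs exactly once. Interpreting $a\in V$ as $\{u\in\Theta\mid a\in u\}$ and reading $\gamma$ conjunctively gives a set $[\![\gamma]\!]^\Theta\subseteq F\Theta$. The pair is *satisfiable* if this set is non-empty. The *strict one-step satisfiability problem* is to decide this, with only $\gamma$ counted towards the input size.

**Theorem 2.1** ([HS24, Theorems 3.15, 5.5 and 6.5, Remark 3.12]).

1. *A state $x$ satisfies $\psi$ iff $\exists$ wins $(x,\psi)$ in the model checking game.*
2. *Two interpretations of $\Lambda$, possibly over different functors, that have the same satisfiable one-step pairs have the same satisfiable formulae.*
3. *If strict one-step satisfiability is in ExpTime, then so is satisfiability of formulae.*

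Item 2 holds because the satisfiability game of [HS24] refers to the interpretation only through the satisfiable one-step pairs.

**Definition 2.2** (Fragments, separators). A *fragment* is a countable subset $\Lambda_0\subseteq\Lambda$ that is closed under duals. A *$\Lambda_0$-separator* of $\phi$ and $\psi$ is a formula $\chi$ with modalities from $\Lambda_0$ such that $\phi\land\neg\chi$ and $\chi\land\psi$ are unsatisfiable. A formula $\phi$ is *$\Lambda_0$-definable* if $\phi$ and $\neg\phi$ have a $\Lambda_0$-separator.

**Example 2.3** (Arithmetic fragments). In each case, $F=F_0\times\mathcal P(\mathsf P)$ for a countably infinite set $\mathsf P$ of atoms, and atoms and their negations are nullary modalities in $\Lambda_0$.

1. *Polynomial and linear.* Let $F_0=\mathcal D$ be the functor of discrete probability distributions. For each rational polynomial $p$ that is monotone on $[0,1]^n$, the set $\Lambda$ contains a modality $\langle p\rangle$, expressing $p(d(A_1),\dots,d(A_n))>0$, and its dual $[p]$. The duals provide the weak inequalities. The *linear* fragment consists of the modalities with $\deg p\le1$. Since $\Pr(\neg\phi)=1-\Pr(\phi)$, it expresses arbitrary rational linear inequalities between probabilities of closed formulae.
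2. *Polynomial and qualitative.* With the same $F$ and $\Lambda$, the *qualitative* fragment has only $\Diamond$ and $\Box$, expressing $d(A)>0$ and $d(A)=1$.
3. *Presburger and graded.* Let $F_0C$ consist of the finitely supported maps $\beta\colon C\to\mathbb N$. The *Presburger* modalities express $\sum_ic_i\beta(A_i)>c\,\beta(C)+b$, where $c_i\in\mathbb N$ and $b,c\in\mathbb Z$. The term $c\,\beta(C)$, which is not present in [HS24], allows comparisons such as "most successors satisfy $\phi$". The *graded* fragment has the modalities $\beta(A)>b$ and $\beta(C\setminus A)\le b$ for $b\in\mathbb N$.

We allow real probabilities, as does the one-step analysis in [HS24, Example 4.3]. Requiring rational masses with countable support would not change satisfiability, since one can split each state into countably many copies.

## 3. Couplings and Disjunctive Automata

We first isolate the property of a fragment on which the reduction rests. A *positive one-step formula* is a positive Boolean combination of modalities applied to positive Boolean combinations of variables.

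**Definition 3.1** (Simple sets, couplings). Let $K$ be finite. A subset of $FK$ is *simple* if it is a Boolean combination of sets $[\![\heartsuit]\!]_K(A_1,\dots,A_n)$ with $\heartsuit\in\Lambda_0$. For $T\subseteq FK$ and a relation $R\subseteq C\times K$ with projections $\pi_1,\pi_2$, put
$$T[R]=\{F\pi_1(c)\mid c\in FR,\ F\pi_2(c)\in T\}\subseteq FC.$$
The fragment $\Lambda_0$ *expresses couplings* if, for every finite $K$ and simple $T\subseteq FK$, there is a positive one-step $\Lambda_0$-formula $\nabla_T((a_\kappa)_{\kappa\in K})$ with the following property. For all $C$ and $R\subseteq C\times K$, it defines $T[R]$ when $a_\kappa$ is interpreted as $A_\kappa=\{y\mid(y,\kappa)\in R\}$.

The set $T[R]$ is monotone in $R$, and its formation commutes with unions in $T$.

**Lemma 3.2** (Images). *Suppose that $\Lambda_0$ expresses couplings, and let $f\colon K\to K'$ be a map of finite sets. If $T\subseteq FK$ is simple, then so is $Ff[T]$.*

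*Proof.* We have $Ff[T]=T[R]$ for $R=\{(f(\kappa),\kappa)\mid\kappa\in K\}$, and a one-step $\Lambda_0$-formula defines a simple subset of $FK'$. ∎

A subset of $\mathbb R^n$ is *semilinear* if it is a Boolean combination of half-spaces with rational coefficients. A *polyhedron* is defined by finitely many strict or weak rational linear inequalities. We need the following standard fact.

**Lemma 3.3** (Linear elimination). *Consider finitely many strict or weak linear inequalities in variables $t\in\mathbb R^k$ and $z$, with integer coefficients of at most $h$ bits. The set of those $z$ for which there is a solution $t$ is defined by a conjunction of non-negative combinations of the inequalities. Each combination involves at most $k+1$ inequalities, is determined by the set of inequalities involved, and has integer multipliers with $\operatorname{poly}(k,h)$ bits.*

*Proof.* Let $U$ be the coefficient matrix of $t$. By Motzkin's transposition theorem [Sch86], there is no solution iff $z$ violates the combination given by some $y\ge0$ with $y^{\mathsf T}U=0$. Here a combination is strict if it involves a strict inequality. Write $y$ as a sum of vectors on extreme rays of this cone. One summand then gives a violated combination too. An extreme ray is determined by its support, which has at most $k+1$ elements, and Cramer's rule bounds its entries. ∎

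**Proposition 3.4.** *The three fragments in Example 2.3 express couplings.*

*Proof.* A simple set is a finite union of products $T\times E$, where $T\subseteq F_0K$ is simple and $E$ is defined by a conjunction of atoms and negated atoms. Since $(T\times E)[R]=T[R]\times E$, we may ignore atoms. For $J\subseteq K$, put $A_J=\bigcup_{\kappa\in J}A_\kappa$.

(1) The simple subsets of $\mathcal DK$ are the semilinear ones, so we may assume that $T$ is a polyhedron. Distributions $d\in\mathcal DC$ and $t\in\mathcal DK$ are the marginals of a distribution on $R$ iff
$$d(A_J)\ge t(J)\qquad\text{for all }J\subseteq K.$$
This is the supply–demand theorem [Gal57]; one reduces to finite $C$ by merging points that lie in the same sets $A_\kappa$. Apply Lemma 3.3 to eliminate $t$ from the system consisting of $t\in T$ and the inequalities $z_J-t(J)\ge0$. In every resulting inequality, the $z_J$ have non-negative coefficients. With $z_J=d(A_J)$, it is therefore a truth constant or a linear modality applied to disjunctions $\bigvee_{\kappa\in J}a_\kappa$.

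(2) We may assume that $T$ consists of the distributions with a given support $J$. Take $\nabla_T=\bigwedge_{\kappa\in J}\Diamond a_\kappa\land\Box\bigvee_{\kappa\in J}a_\kappa$. This condition is clearly necessary. If it holds, divide the mass of each $y$ evenly among those $\kappa\in J$ with $y\in A_\kappa$.

(3) We may assume that $T$ is a non-empty box $\prod_\kappa[l_\kappa,u_\kappa]\subseteq\mathbb N^K$, where $u_\kappa=\infty$ is allowed. Then $\beta\in T[R]$ iff there is an integral flow along $R$ in which $y$ sends exactly $\beta(y)$ and $\kappa$ receives between $l_\kappa$ and $u_\kappa$. By the circulation theorem [Hof60], this holds iff, for all $J\subseteq K$,
$$\beta(A_J)\ge\sum_{\kappa\in J}l_\kappa\qquad\text{and}\qquad\beta(C\setminus A_J)\le\sum_{\kappa\notin J}u_\kappa.$$
Each of these conditions is trivial or is given by a graded modality. ∎

**Definition 3.5** (Disjunctive automata). A *disjunctive automaton* has a finite set $Q$ of states with priorities, an initial state $q_0$, and finitely many *transitions* $(K,T,\delta)$ at each state, where $K$ is finite, $T\subseteq FK$ and $\delta\colon K\to Q$.

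Its *acceptance game* on $(C,\xi)$ is the following parity game. At $(x,q)$, player $\exists$ chooses a transition $(K,T,\delta)$ at $q$ and a relation $R\subseteq C\times K$ with $\xi(x)\in T[R]$. Player $\forall$ chooses $(y,\kappa)\in R$, and play continues at $(y,\delta(\kappa))$. The automaton *accepts* $x$ if $\exists$ wins $(x,q_0)$.

**Lemma 3.6** (From automata to formulae). *Suppose that $\Lambda_0$ expresses couplings. If all sets $T$ in a disjunctive automaton are simple, then the automaton is equivalent to a $\Lambda_0$-formula.*

*Proof.* Consider the system of equations
$$X_q=\bigvee_{(K,T,\delta)\text{ at }q}\nabla_T\big((X_{\delta(\kappa)})_{\kappa\in K}\big),$$
nested by priority, with greatest fixpoints for even priorities and least fixpoints for odd ones. Such a system is a $\Lambda_0$-automaton in the sense of [FLV10], and is thus equivalent to a formula. At position $(x,q)$ of its game, $\exists$ chooses sets $(Y_p)_{p\in Q}$ that make the right-hand side true at $x$, and $\forall$ moves to some $(y,p)$ with $y\in Y_p$.

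Given such sets, $\exists$ obtains a move in the acceptance game by choosing a true disjunct and $R=\{(y,\kappa)\mid y\in Y_{\delta(\kappa)}\}$. Conversely, a move $R$ yields the sets $Y_p=\{y\mid(y,\kappa)\in R\text{ for some }\kappa\in\delta^{-1}(p)\}$. Neither conversion gives $\forall$ new options. ∎

For the other direction, let $\Gamma$ be a finite set of modal literals. Let $V_\Gamma$ be the set of *argument positions* $(\lambda,i)$, where $\lambda\in\Gamma$ has an $i$-th argument. Replacing each argument with its position gives a set $\gamma_\Gamma$ of literals over $V_\Gamma$. Put
$$K_\Gamma=\mathcal P(V_\Gamma),\qquad T_\Gamma=[\![\gamma_\Gamma]\!]^{K_\Gamma}.$$

**Lemma 3.7** (From formulae to automata). *Given $\phi$, one can compute in exponential time a disjunctive automaton $\mathsf D_\phi$ whose transitions have the form $(K_\Gamma,T_\Gamma,\delta)$ and are represented by $\Gamma$ and $\delta$. Under every interpretation of $\Lambda$, it accepts exactly the states that satisfy $\phi$. For such a state, $\exists$ has a history-free winning strategy that plays only graphs of maps $C\to K_\Gamma$.*

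*Proof.* A *choice function* $\tau$ selects a disjunct of every disjunction in the closure of $\phi$. A *$\tau$-path* is a sequence of formulae that follows the non-modal moves of the model checking game, using $\tau$ at disjunctions.

Consider words whose letters $(\tau,\kappa)$ consist of a choice function and a set of argument positions in the closure. A *thread* of such a word starts at $\phi$. For each successive letter $(\tau,\kappa)$, it follows a finite $\tau$-path to a modal literal $\lambda$, and then moves to the $i$-th argument of $\lambda$ for some $(\lambda,i)\in\kappa$.

A nondeterministic parity automaton with polynomially many states can guess an infinite thread that $\exists$ loses. By determinization [Pit07] and complementation, we obtain a complete deterministic parity automaton of exponential size that accepts the words without such a thread. It provides the states, the initial state and the priorities of $\mathsf D_\phi$. After taking a product with the subset construction, we may assume that each state $q$ determines the set $l(q)$ of last formulae of threads of any word leading to $q$.

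Call $\tau$ *admissible* at $q$ if no $\tau$-path from $l(q)$ reaches $\bot$, and $\exists$ wins all infinite ones. For each admissible $\tau$, we give $q$ the transition $(K_\Gamma,T_\Gamma,\delta)$, where $\Gamma$ consists of the modal literals reached by these paths and $\delta(\kappa)$ is the $(\tau,\kappa)$-successor of $q$.

Suppose that $x_0\models\phi$. Fix a history-free strategy $\sigma$ that wins all winning positions of $\exists$ in the model checking game. In the acceptance game, $\exists$ maintains the invariant that at $(x,q)$, the state $x$ satisfies all of $l(q)$. She takes a $\tau$ that agrees with $\sigma$ at $x$; this is admissible because $\sigma$ is winning. For $\lambda\in\Gamma$, let $D_{\lambda,i}$ be the sets chosen by $\sigma$ at $(x,\lambda)$. She plays the graph of
$$m(y)=\{(\lambda,i)\in V_\Gamma\mid y\in D_{\lambda,i}\}.$$
Naturality gives $Fm(\xi(x))\in T_\Gamma$, so the move is legal, and it preserves the invariant. Every infinite thread of the resulting word comes from a play following $\sigma$. Hence this history-free strategy wins.

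Conversely, suppose that $\exists$ wins $(x_0,q_0)$. She plays the model checking game alongside a winning play of the acceptance game. If the latter prescribes $\tau$ and $R$ at $(x,q)$, she follows $\tau$ at disjunctions, and at a modal literal $\lambda\in\Gamma$ she chooses
$$D_i=\{y\mid(y,\kappa)\in R\text{ for some }\kappa\ni(\lambda,i)\}.$$
This is legal by naturality and monotonicity, since $\xi(x)\in T_\Gamma[R]$ and $\pi_2^{-1}\{\kappa\mid(\lambda,i)\in\kappa\}\subseteq\pi_1^{-1}[D_i]$. When $\forall$ chooses $y\in D_i$, she continues the acceptance game with a corresponding pair $(y,\kappa)$. Plays with finitely many modal steps are won by admissibility. All other plays yield threads of an accepted word, so she wins these as well. ∎

## 4. One-Step Separability and Twin Coalgebras

We now reduce separability to satisfiability. A set $Z$ *separates* $S$ from $S'$ if $S\subseteq Z$ and $Z\cap S'=\emptyset$.

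**Definition 4.1** (One-step separability). An instance of the *strict one-step separability problem* is a one-step pair $(\gamma\cup\gamma',\Theta)$, given with its two parts $\gamma,\gamma'$, which have no variable in common. The question is whether a simple subset of $F\Theta$ separates $[\![\gamma]\!]^\Theta$ from $[\![\gamma']\!]^\Theta$. Only $\gamma$ and $\gamma'$ count towards the input size.

Two distributions that satisfy the same rational linear inequalities are equal. To witness inseparability, we therefore need infinitesimals. Fix a non-principal ultrafilter on $\mathbb N$, and write $S^*$ for the corresponding ultrapower of a set $S$. This construction is functorial and commutes with Boolean operations and preimages. So $F^*C=(FC)^*$ is a functor, and $\Lambda$ has an interpretation over it given by
$$[\![\heartsuit]\!]^*_C(\vec A)=\big([\![\heartsuit]\!]_C(\vec A)\big)^*.$$

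**Definition 4.2** (Twin functor). Let $GC$ consist of the pairs $(s,t)\in F^*C\times F^*C$ such that
$$s\in[\![\heartsuit]\!]^*_C(\vec A)\iff t\in[\![\heartsuit]\!]^*_C(\vec A)$$
for all $\heartsuit\in\Lambda_0$ and all tuples $\vec A$ of subsets of $C$. By naturality, $G$ is a subfunctor of $F^*\times F^*$. For each $\heartsuit\in\Lambda$, we interpret modalities $\heartsuit^l$ and $\heartsuit^r$ over $G$ by applying $[\![\heartsuit]\!]^*$ to the left and the right component, respectively. We write $\phi^l$ and $\phi^r$ for the corresponding copies of a formula $\phi$.

A $G$-coalgebra thus consists of two $F^*$-coalgebras on the same states. The formula $\phi^l$ holds where $\phi$ holds in the left one, and similarly for $\phi^r$.

**Lemma 4.3** (One-step twins). *Let $\Theta$ be finite and $S,S'\subseteq F\Theta$. No simple set separates $S$ from $S'$ iff there is $(s,t)\in G\Theta$ with $s\in S^*$ and $t\in S'^*$.*

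*Proof.* The components of an element of $G\Theta$ lie in the same sets $Z^*$ with $Z$ simple, which proves "if". For "only if", enumerate the simple sets as $Z_1,Z_2,\dots$. For each $n$, some $s_n\in S$ and $t_n\in S'$ agree on $Z_1,\dots,Z_n$, since otherwise a Boolean combination of these sets would be a separator. Take for $s,t$ the classes of these two sequences. ∎

**Theorem 4.4** (Separation). *Suppose that the fragment $\Lambda_0$ expresses couplings. Then $\phi$ and $\psi$ have a $\Lambda_0$-separator iff $\phi^l\land\psi^r$ is unsatisfiable over $G$.*

*Proof.* Let $\chi$ be a separator. A set is empty iff its ultrapower is, so $F$ and $F^*$ have the same satisfiable one-step pairs. By Theorem 2.1(2), $\chi$ is also a separator over $F^*$. In a $G$-coalgebra, each modality of $\Lambda_0$ induces the same operation on sets of states on both sides, so $\chi^l$ and $\chi^r$ have the same extension. Thus $\phi^l$ implies $\chi^l$, hence $\chi^r$, and hence $\neg\psi^r$.

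For the converse, we construct a $\Lambda_0$-formula $\chi$ implied by $\phi$, and turn any model of $\chi\land\psi$ into a model of $\phi^l\land\psi^r$.

*Construction of $\chi$.* Let $\Gamma$ and $\Gamma'$ be sets of modal literals from the closures of $\phi$ and $\psi$, respectively. Let $\Theta\subseteq K_\Gamma\times K_{\Gamma'}$ have projections $\pi,\pi'$. Call $(\Gamma,\Gamma',\Theta)$ *separable* if a simple set separates
$$(F\pi)^{-1}[T_\Gamma]\quad\text{from}\quad(F\pi')^{-1}[T_{\Gamma'}],$$
and in that case fix such a set $Z_{\Gamma,\Gamma',\Theta}$. Put
$$T_\Gamma^+=FK_\Gamma\setminus\bigcup_{\Gamma',\Theta}F\pi\big[F\Theta\setminus Z_{\Gamma,\Gamma',\Theta}\big],$$
where the union ranges over the finitely many separable triples with first component $\Gamma$.

The set $T^+_\Gamma$ contains $T_\Gamma$, and it is simple by Lemma 3.2. Moreover:

(∗) If some $\theta\in F\Theta$ satisfies $F\pi(\theta)\in T^+_\Gamma$ and $F\pi'(\theta)\in T_{\Gamma'}$, then $(\Gamma,\Gamma',\Theta)$ is not separable.

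Indeed, the first condition would otherwise put $\theta$ inside $Z_{\Gamma,\Gamma',\Theta}$, and the second would put it outside.

Let $\mathsf D^+$ arise from $\mathsf D_\phi$ by replacing each $T_\Gamma$ with $T_\Gamma^+$. By Lemma 3.6, it is equivalent to a $\Lambda_0$-formula $\chi$. Since we have only enlarged the transitions, $\phi\models\chi$.

*Construction of a twin coalgebra.* Suppose that $x_0\models\chi\land\psi$ in an $F$-coalgebra $(C,\xi)$. Choose history-free winning strategies $\sigma$ for $\mathsf D^+$ from $(x_0,q_0)$ and $\sigma'$ for $\mathsf D_\psi$ from $(x_0,q'_0)$, where $\sigma'$ plays only graphs of maps. Let $W$ consist of the triples $(x,q,q')$ such that $(x,q)$ is reachable under $\sigma$ and $(x,q')$ is reachable under $\sigma'$.

Fix $w=(x,q,q')\in W$. At $(x,q)$, the strategy $\sigma$ plays a transition $(K_\Gamma,T_\Gamma^+,\delta)$ and a relation $R$. So there is $c\in FR$ with $F\pi_1(c)=\xi(x)$ and $F\pi_2(c)\in T_\Gamma^+$. At $(x,q')$, the strategy $\sigma'$ plays a transition $(K_{\Gamma'},T_{\Gamma'},\delta')$ and a map $m$ with $Fm(\xi(x))\in T_{\Gamma'}$.

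Define $f(y,\kappa)=(\kappa,m(y))$ on $R$, let $\Theta$ be the image of $f$, and put $\theta=Ff(c)\in F\Theta$. Then
$$F\pi(\theta)=F\pi_2(c)\in T_\Gamma^+,\qquad F\pi'(\theta)=Fm(\xi(x))\in T_{\Gamma'}.$$
By (∗) and Lemma 4.3, there is $(s,t)\in G\Theta$ with $F^*\pi(s)\in T_\Gamma^*$ and $F^*\pi'(t)\in T_{\Gamma'}^*$. For each $(\kappa,\kappa')\in\Theta$, choose a preimage $(y,\kappa)$ under $f$, and put
$$g(\kappa,\kappa')=(y,\delta(\kappa),\delta'(\kappa')).$$
This defines a map $g\colon\Theta\to W$. We obtain a $G$-coalgebra $(W,\zeta)$ by putting $\zeta(w)=Gg(s,t)$.

*Verification.* Consider the acceptance game of $\mathsf D_\phi$ on the left component of $(W,\zeta)$. Over $F^*$, the transitions of this automaton carry the sets $T_\Gamma^*$. At $(w,q)$, with $w=(x,q,q')$ and the notation above, let $\exists$ play $(K_\Gamma,T^*_\Gamma,\delta)$ and the relation
$$\{(g(u),\pi(u))\mid u\in\Theta\}.$$
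The image of $s$ under $F^*\langle g,\pi\rangle$ shows that this move is legal. Every answer of $\forall$ leads to a position $((y,\delta(\kappa),\delta'(\kappa')),\delta(\kappa))$ with $(y,\kappa)\in R$. Hence every play projects to a play that follows $\sigma$ and has the same priorities, so $\exists$ wins.

By Lemma 3.7, the state $(x_0,q_0,q_0')$ satisfies $\phi^l$. The same argument with $t$, $\pi'$ and $\sigma'$ shows that it satisfies $\psi^r$. ∎

**Corollary 4.5** (Generic upper bound). *Suppose that the fragment $\Lambda_0$ expresses couplings and that strict one-step separability is in ExpTime. Then $\Lambda_0$-separability and $\Lambda_0$-definability are in ExpTime.*

*Proof.* A one-step pair over $G$ has the form $(\gamma^l\cup\gamma'^r,\Theta)$. By Lemma 4.3, it is satisfiable iff no simple set separates $[\![\gamma]\!]^\Theta$ from $[\![\gamma']\!]^\Theta$. Apply Theorem 2.1(3) to $G$, and then Theorem 4.4. ∎

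**Remark 4.6** (The role of couplings). The hypothesis of Theorem 4.4 cannot be dropped. Over multigraphs, let $\Lambda_0$ contain only the ordinary $\Diamond$ and $\Box$. Let $\phi$ say that there is exactly one successor. Let $\psi$ say that some successor has exactly one successor and some successor has exactly two. These formulae have models whose underlying Kripke models are bisimilar, so they are inseparable. But $\phi^l\land\psi^r$ is unsatisfiable: two disjoint sets of positive weight on the right also have positive weight on the left.

## 5. Semilinear Separation of Semialgebraic Sets

Let $A,B\subseteq\mathbb R^n$ be defined by existential formulae of real arithmetic, with rational coefficients and of total length $N$. By adding quantified variables, we may assume that all polynomials are at most quadratic. In this section, $A$ and $B$ are *separable* if a semilinear set separates them.

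**Example 5.1.** Let $u,v$ range over $[0,1]$. The sets $u^2>\frac12$ and $u^2\le\frac12$ are inseparable, because we require rational coefficients. The sets $uv\ge\frac14$ and $u^2+v^2<\frac12$ are separated by $u+v\ge1$, although their closures meet. The closures of $v\ge2u^2$ and $v<u^2$ also meet in just one rational point, but these sets are inseparable. Indeed, finitely many linear inequalities cannot distinguish $(u,2u^2)$ from $(u,u^2/2)$ for small $u>0$.

We add a coordinate with constant value $1$, and keep writing $n$ for the dimension. A *form* is a homogeneous linear form with integer coefficients. Now $A$ and $B$ are separable iff there is a finite set of forms on which no $x\in A$ has the same signs as any $y\in B$.

In the ordered field $\mathbb R^*$, write $a\approx b$ if $a-b$ is infinitesimal. Two non-zero elements have the same *magnitude* if neither of their two quotients is infinitesimal.

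**Definition 5.2** (Frames). A *frame* $\Phi$ consists of linearly independent forms $\ell_1,\dots,\ell_n$, its *basis*, and a non-empty sequence $I_1,\dots,I_k$ of disjoint non-empty subsets of $\{1,\dots,n\}$, its *blocks*. Let $I$ be the union of the blocks.

A point $x\in(\mathbb R^*)^n$ has *leading vector* $v\in\mathbb R^I$ if there are positive $s_1,\dots,s_k\in\mathbb R^*$ with
$$s_{j+1}/s_j\approx0\ \ (j<k),\qquad \ell_i(x)/s_j\approx v_i\ \ (i\in I_j),\qquad \ell_i(x)=0\ \ (i\notin I).$$
Let $Y_\Phi\subseteq\mathbb R^I$ be the set of vectors that are leading vectors both of a point of $A^*$ and of a point of $B^*$.

A *relation* is a non-zero vector in $\mathbb Z^I$ whose support lies within one block. A vector $v\in\mathbb R^I$ is *free* if $r\cdot v\neq0$ for every relation $r$.

The set $Y_\Phi$ has a $\forall\exists$-definition over $\mathbb R$. It states that for every $\varepsilon>0$, both $A$ and $B$ contain a point that satisfies the displayed conditions, for suitable $s_j$, with $\approx$ read as "within $\varepsilon$".

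**Lemma 5.3** (Soundness). *If some $Y_\Phi$ contains a free vector, then $A$ and $B$ are inseparable.*

*Proof.* Let $x\in A^*$ and $y\in B^*$ have the same free leading vector $v$. Write a given form as $\ell=\sum_ic_i\ell_i$ with $c_i\in\mathbb Q$. If $c$ vanishes on $I$, then $\ell(x)=\ell(y)=0$. Otherwise, let $I_j$ be the first block on which $c$ does not vanish. Then
$$\ell(x)/s_j\approx\sum_{i\in I_j}c_iv_i\ne0,$$
and likewise for $y$ with its own scales. So all forms have the same sign at $x$ and at $y$. By transfer, every finite set of forms has the same signs at some point of $A$ and some point of $B$. ∎

Freeness involves infinitely many linear conditions. To test it, we use the following consequence of quantifier elimination and sampling [BPR06, Theorems 14.16 and 13.22].

**(QE)** Consider a formula of real arithmetic with a fixed number of quantifier blocks and $\operatorname{poly}(N)$ variables. Suppose that its number of atomic subformulae and its degrees are at most exponential, and that its coefficients are integers of at most $h$ bits. In time $2^{\operatorname{poly}(N)}\operatorname{poly}(h)$, one can compute an equivalent quantifier-free formula and a set of sample points that meets every connected component of the defined set. Each sample point is given by a real root $\alpha$ of an integer polynomial and by coordinates $g_i(\alpha)/g_0(\alpha)$, for integer polynomials $g_i$. The number and the degrees of all output polynomials are at most $2^{\operatorname{poly}(N)}$, and their coefficients have at most $2^{\operatorname{poly}(N)}h$ bits.

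It is important that the last bound is linear in $h$, since we will iterate it.

**Lemma 5.4** (Covering). *Let the basis of $\Phi$ have coefficients of at most $h$ bits. In time $2^{\operatorname{poly}(N)}\operatorname{poly}(h)$, one can decide whether $Y_\Phi$ contains a free vector and, if it does not, compute a set $H$ of relations with $Y_\Phi\subseteq\bigcup_{r\in H}r^\perp$. The set $H$ has at most $2^{\operatorname{poly}(N)}$ elements, each with at most $2^{\operatorname{poly}(N)}h$ bits.*

*Proof.* Write $Y=Y_\Phi$. For $v\in Y$, let $\operatorname{Ann}(v)$ be the space of all $r\in\mathbb R^I$ that are orthogonal to some neighbourhood of $v$ in $Y$.

The set $Y$ is a finite union of connected real analytic manifolds $Y_i$ [BCR98, Proposition 2.9.10]. A linear function that vanishes on a non-empty open subset of $Y_i$ vanishes on all of $Y_i$. Hence $\operatorname{Ann}(v)$ consists of the vectors orthogonal to every $Y_i$ whose closure contains $v$. In particular, there are only finitely many spaces $\operatorname{Ann}(v)$. Let $H$ contain one relation from each of these spaces that contains any.

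We claim that $Y$ has no free vector iff $Y\subseteq\bigcup_{r\in H}r^\perp$. The direction "if" is clear. Suppose that $Y$ has no free vector. Then each $Y_i$ is covered by the countably many hyperplanes $r^\perp$ with $r$ a relation. By Baire's theorem, one of them contains a non-empty open subset of $Y_i$, and hence all of $Y_i$. So $Y$ is a finite union of relatively closed sets $Y\cap r^\perp$, and the union of their interiors in $Y$ is dense in $Y$. For $v$ in this union, $\operatorname{Ann}(v)$ contains a relation, and hence a member of $H$. Thus the closed set $\bigcup_{r\in H}r^\perp$ contains a dense subset of $Y$, which proves the claim.

To compute $H$, note that the orthogonal projections $\Pi$ onto the spaces $\operatorname{Ann}(v)$ are defined by $\Pi=\Pi^{\mathsf T}=\Pi^2$ together with
$$\exists v\in Y\ \forall r\ \Big(\Pi r=r\leftrightarrow\exists\varepsilon>0\ \forall w\in Y\ \big(\|w-v\|^2<\varepsilon\to r\cdot w=0\big)\Big).$$
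This set of matrices is finite, so (QE) lists all its elements. Each has entries $g_{ij}(\alpha)/g_0(\alpha)$.

We find the minimal polynomial of $\alpha$ by polynomial-time factorization [LLL82]. Reducing modulo this polynomial turns the equations $\sum_jg_{ij}(\alpha)r_j=g_0(\alpha)r_i$, for rational $r$, into a linear system over $\mathbb Q$. For each block, we look for a non-zero solution supported in that block. Passing to a factor, reducing modulo it, and solving the system by Cramer's rule each multiply the bit length by at most a polynomial in the degree and the dimension. This gives the stated bounds. Finally, (QE) decides whether $Y\subseteq\bigcup_{r\in H}r^\perp$. ∎

**Algorithm (Semilinear separability).** Build a tree of bases of depth at most $n^2$, with the coordinate basis at the root. At each node, process every frame $\Phi$ with the basis $\ell_1,\dots,\ell_n$ of that node as follows.

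1. If $Y_\Phi$ contains a free vector, return "inseparable".
2. Otherwise, compute $H$ as in Lemma 5.4. Unless the node has depth $n^2$, create a child for every $r\in H$: choose $i$ with $r_i\ne0$, and replace $\ell_i$ with $\sum_{i'}r_{i'}\ell_{i'}$.

If no free vector is found, return "separable".

Each basis has at most $(n+1)^n$ frames, so each node has at most exponentially many children. Each level multiplies the bit length by at most $2^{\operatorname{poly}(N)}$. Since the depth is polynomial, the algorithm runs in exponential time.

Let $\mathcal L$ be the set of all forms that occur in the tree. Call points $x,y$ *$\varepsilon$-close* if all forms in $\mathcal L$ have the same sign at $x$ and $y$, and
$$\left|\frac{\ell(x)}{\ell'(x)}-\frac{\ell(y)}{\ell'(y)}\right|\le\varepsilon\qquad\text{whenever }\ell,\ell'\in\mathcal L\text{ and }0<|\ell(x)|\le|\ell'(x)|.$$

**Lemma 5.5** (Completeness). *If the algorithm returns "separable", then for some real $\varepsilon>0$, no $x\in A$ and $y\in B$ are $\varepsilon$-close.*

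*Proof.* Otherwise there are $x\in A^*$ and $y\in B^*$ that are $\varepsilon$-close for an infinitesimal $\varepsilon$.

Forms whose values at $x$ are non-zero and have pairwise different magnitudes are linearly independent. So at most $n$ magnitudes occur among these values. Number them in ascending order starting from $1$. Let the *rank* of a form $\ell$ be the number of the magnitude of $\ell(x)$, or $0$ if $\ell(x)=0$. The ranks in any basis sum to at most $n^2$.

Consider a basis $\ell_1,\dots,\ell_n$ in the tree. Form a frame $\Phi$ by grouping the indices with $\ell_i(x)\neq0$ into blocks according to magnitude, in descending order. There is at least one block, since $x\ne0$. Choose $i_j\in I_j$ with $|\ell_{i_j}(x)|$ maximal, and put $s_j=|\ell_{i_j}(x)|$. For $i\in I_j$, let $v_i$ be the real number with $v_i\approx\ell_i(x)/s_j$.

Then $v$ is a leading vector of $x$. By closeness, it is also a leading vector of $y$, with scales $|\ell_{i_j}(y)|$. So $v\in Y_\Phi$, and the algorithm has computed a relation $r$, supported in some block $I_j$, with $r\cdot v=0$. It follows that
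$$\sum_{i'}r_{i'}\ell_{i'}(x)/s_j\approx0.$$
The replacement associated with $r$ therefore strictly decreases the sum of the ranks. Starting at the root, we can make $n^2+1$ successive replacements of this kind, the last at depth $n^2$. This is impossible. ∎

**Theorem 5.6** (Semilinear separation). *Given existential formulae with rational coefficients that define $A,B\subseteq\mathbb R^n$, one can decide in exponential time whether a rational semilinear set separates $A$ from $B$. If so, there is a separator whose coefficients have at most exponentially many bits, and it can be computed in doubly exponential time.*

*Proof.* The answer "inseparable" is correct by Lemma 5.3. Suppose that the answer is "separable". The set of all $\varepsilon>0$ for which $A\times B$ contains no $\varepsilon$-close pair is downward closed, and it is non-empty by Lemma 5.5. By (QE), it is defined by univariate polynomials whose coefficients have exponentially many bits. Cauchy's bound on their non-zero roots gives a positive integer $m$, with exponentially many bits, such that the set contains $1/m$.

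Consider the forms
$$m\ell-j\ell'\qquad(\ell,\ell'\in\mathcal L,\ j\in\mathbb Z,\ |j|\le m).$$
If $x$ and $y$ give them the same signs, then each ratio $\ell(x)/\ell'(x)\in[-1,1]$ lies in a common interval $[j/m,(j+1)/m]$ with $\ell(y)/\ell'(y)$. So $x$ and $y$ are $1/m$-close. Hence no cell of this hyperplane arrangement meets both $A$ and $B$, and the union of the cells that meet $A$ is a separator. There are at most doubly exponentially many forms, in polynomially many variables, so these cells can be listed in doubly exponential time [BPR06, Theorem 13.22]. ∎

## 6. Complexity of Separation in Arithmetic μ-Calculi

We return to the fragments of Example 2.3. The remaining obstacle is that $F\Theta$ has exponential dimension. As in the one-step satisfiability checks of [HS24], we remove it with Carathéodory-type theorems.

**Lemma 6.1** (One-step bounds). *Strict one-step separability is in ExpTime in all three cases of Example 2.3. In the linear case, a separator, if one exists, can be computed in doubly exponential time, with coefficients of at most exponentially many bits.*

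*Proof.* If the atoms and negated atoms in $\gamma\cup\gamma'$ are contradictory, then those in $\gamma$ define a separator. Otherwise, fixing a valuation that satisfies them shows that they can be ignored. So we consider $S=[\![\gamma]\!]^\Theta$ and $S'=[\![\gamma']\!]^\Theta$ as subsets of $F_0\Theta$. Let $V$ be the set of variables, and identify $\Theta$ with a subset of $\{0,1\}^V$.

(1) Define $M\colon\mathcal D\Theta\to\mathbb R^V$ by $M(d)=\sum_ud(u)\,u$. Its image is the convex hull $\operatorname{conv}\Theta$. We have $S=M^{-1}[A]$ and $S'=M^{-1}[B]$, where $A$ and $B$ are defined by the polynomial inequalities in $\gamma$ and $\gamma'$.

Images and preimages under $M$ preserve semilinearity, and $S'$ is a union of fibres of $M$. Hence $S$ and $S'$ are separable iff $A\cap\operatorname{conv}\Theta$ and $B\cap\operatorname{conv}\Theta$ are.

By Carathéodory's theorem, $\operatorname{conv}\Theta$ is the union of the polytopes $\operatorname{conv}\Theta_0$ with $\Theta_0\subseteq\Theta$ and $|\Theta_0|\le|V|+1$. It suffices to separate within each of these, since we can intersect each separator with its polytope and take the union. This gives exponentially many instances of Theorem 5.6, each of polynomial length. The bounds on the separator follow from the same theorem.

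(2) Here $S$ and $S'$ are inseparable iff some $d\in S$ and $e\in S'$ have the same support. We show that this support can be taken to have at most $2|V|+2$ elements.

For small $\varepsilon>0$, both $d'=d+\varepsilon(d-e)$ and $e'=e+\varepsilon(e-d)$ are distributions. Each of $d,e$ is a convex combination of $d'$ and $e'$ with two positive coefficients. By Carathéodory's theorem, replace $d'$ and $e'$ with distributions that have the same images under $M$ and supports of size at most $|V|+1$. The same two convex combinations now lie in $S$ and $S'$, respectively, and have a common support of the required size. We try all such supports, using (QE).

(3) Write $S=\{\beta\in\mathbb N^\Theta\mid U\beta\ge b\}$ and $S'=\{\beta\in\mathbb N^\Theta\mid U'\beta\ge b'\}$. These sets are inseparable iff for every $m$ there are $\beta_m\in S$ and $\beta'_m\in S'$ that become equal when all entries are truncated at $m$.

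Call $J\subseteq\Theta$ *pumpable* if it is the support of both of two vectors $\rho,\rho'\in\mathbb N^\Theta$ with $U\rho\ge0$ and $U'\rho'\ge0$. Pumpable sets are closed under unions, so there is a largest one, $J_0$. We compute it by linear programming. Start with $J=\Theta$, and repeatedly delete a coordinate that vanishes in all non-negative solutions, supported in $J$, of one of the two homogeneous systems.

We claim that $S$ and $S'$ are inseparable iff some $\beta\in S$ and $\beta'\in S'$ agree outside $J_0$. For "if", take $\beta_m=\beta+m\rho$ and $\beta'_m=\beta'+m\rho'$, where $\rho,\rho'$ witness that $J_0$ is pumpable.

For "only if", pass to a subsequence along which every coordinate of $\beta_m$, $\beta_m'$, $U\beta_m-b$ and $U'\beta'_m-b'$ is constant or strictly increasing. Since the truncations agree, $\beta_m$ and $\beta'_m$ increase on the same set $J$ of coordinates and coincide outside it. Differences of two members of the subsequence show that $J$ is pumpable, so $J\subseteq J_0$.

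The condition in the claim is an integer program, in which $\beta$ and $\beta'$ share their variables outside $J_0$. After adding slack variables, it has polynomially many equations, with coefficients of polynomially many bits. If $k$ equations with integer coefficients of absolute value at most $c$ have a solution in $\mathbb N$, then they have one with at most $2k\log_2(4kc)$ non-zero entries [ES06]. We try all supports of this size. Each gives an integer program of polynomial size. ∎

Both lower bounds below rest on the next observation.

**Lemma 6.2** (Varying the root). *Consider a family of finite Markov chains, or of finite multigraphs, that differ only in the weights of transitions leaving a state $x_0$, and in which no transition enters $x_0$. Let $\chi$ be a formula with $s$ modal literals in its closure, or an equation system with $s$ modal subformulae. Then the truth of $\chi$ at $x_0$ is determined by $s$ conditions of the form $\xi(x_0)\in[\![\heartsuit]\!](\vec A)$, where $\heartsuit$ occurs in $\chi$ and $\vec A$ is the same throughout the family.*

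*Proof.* The states other than $x_0$ form a subcoalgebra that is common to the whole family. So the extensions of the arguments of each modality are fixed outside $x_0$, and $x_0$ itself carries no weight. A play from $x_0$ stays there until it reaches a modality. Its winner under optimal play is therefore determined by which modal literals hold at $x_0$. ∎

**Theorem 6.3** (Complexity of separation). *Separability and definability are ExpTime-complete for*

1. *the probabilistic μ-calculus with monotone polynomial inequalities and its linear fragment;*
2. *the same logic and its qualitative fragment;*
3. *the Presburger μ-calculus of Example 2.3(3) and its graded fragment, over finitely branching multigraphs.*

*Proof.* The upper bounds follow from Proposition 3.4, Corollary 4.5 and Lemma 6.1.

For hardness, it suffices to treat definability. We reduce from unsatisfiability in the relational μ-calculus over serial Kripke models, which is ExpTime-hard because this logic contains CTL [EH85]. Given a formula, conjoin it with $\nu X.\,\Diamond\top\land\Box X$, and call the result $\theta$. We read $\theta$ over the graph of transitions of positive weight.

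Let $a$ be a fresh atom. Let $\alpha$ be $\Pr(a)^2>\frac12$ in cases 1 and 2, and "more than half of the successors satisfy $a$" in case 3. If $\theta$ is unsatisfiable, then $\theta\land\alpha$ is defined by $\bot$.

Otherwise, $\theta$ holds at a state $x_0$ of a finite Kripke model, and we may assume that $x_0$ has no predecessors. Split each successor of $x_0$ into a copy that satisfies $a$ and a copy that does not.

In cases 1 and 2, use uniform distributions away from $x_0$. At $x_0$, spread mass $u$ evenly over the copies satisfying $a$, and mass $1-u$ evenly over the others. Then $\theta\land\alpha$ holds at $x_0$ iff $u>1/\sqrt2$. By Lemma 6.2, a linear formula holds at $x_0$ for a rational semilinear set of values $u$, so it cannot define $\theta\land\alpha$.

In case 3, give the two kinds of copies multiplicities $i$ and $j$. The formula $\theta\land\alpha$ distinguishes $(i,j)=(m+1,m)$ from $(m,m)$. By Lemma 6.2, no graded formula with grades below $m$ does. ∎

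**Theorem 6.4** (Size of linear separators). *Consider the probabilistic μ-calculus with monotone polynomial inequalities.*

1. *If $\phi$ and $\psi$ have a linear separator, then one can be computed, as a system of fixpoint equations, in doubly exponential time.*
2. *There are fixpoint-free formulae $\phi_n,\psi$ of size polynomial in $n$, using polynomials of degree at most two, that have linear separators, but only ones with $\Omega(2^{2^{n-1}})$ modal literals. This holds also for equation systems.*

*Proof.* (1) We follow the construction of $\chi$ in Theorem 4.4. The automaton $\mathsf D_\phi$ and the sets $K_\Gamma$ and $\Theta$ have at most exponential size, and there are at most doubly exponentially many triples $(\Gamma,\Gamma',\Theta)$. By naturality, each triple is an instance of one-step separability, so Lemma 6.1 provides the sets $Z_{\Gamma,\Gamma',\Theta}$. They mention only atoms of $\phi$ and $\psi$, and we treat each valuation of these atoms separately.

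The inequalities defining these sets have exponentially many variables and coefficients with exponentially many bits. By Lemma 3.3, the same holds for the images under $F\pi$ of their complements, and hence for the sets $T^+_\Gamma$. There are only doubly exponentially many inequalities within such bounds. An arrangement of $m\ge2$ hyperplanes in dimension $k$ has $m^{O(k)}$ cells, which can be enumerated by linear programming. So we can compute each $T_\Gamma^+$ as a union of polyhedra in doubly exponential time.

For each polyhedron, the proof of Proposition 3.4 applies Lemma 3.3 once more, eliminating exponentially many variables from doubly exponentially many inequalities. This again takes doubly exponential time. Lemma 3.6 then gives the equation system.

(2) Let $n\ge2$ and $\varepsilon=2^{-2^n}$. Let $\psi$ be $\Pr(b)<\Pr(a)^2$, and let $\phi_n$ be
$$\Pr(c_0)\ge\tfrac12\ \land\ \bigwedge_{i<n}\Pr(c_{i+1})\ge\Pr(c_i)^2\ \land\ \Pr(b)\ge\Pr(a)^2+\Pr(c_n).$$
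All these inequalities are monotone modalities applied to atoms and negated atoms. For example, $\psi$ is $\langle X_1^2+X_2-1\rangle(a,\neg b)$.

The formula $\phi_n$ implies $\Pr(b)\ge\Pr(a)^2+\varepsilon$. Choose a piecewise linear function $f$, with rational coefficients and breakpoints, such that $u^2\le f(u)\le u^2+\varepsilon$ on $[0,1]$. Then $\Pr(b)\ge f(\Pr(a))$ is a linear separator.

For the lower bound, take a root $x_0$ and one absorbing state for each valuation of the atoms involved. For $u,v\in[0,\frac12]$, let the successor of $x_0$ satisfy $a\land\neg b$ with probability $u$, satisfy $b\land\neg a$ with probability $v$, and satisfy neither atom otherwise. Independently, let each $c_i$ hold with probability $2^{-2^i}$. The transition probabilities are affine in $(u,v)$. By Lemma 6.2, the truth at $x_0$ of a separator with $s$ modal literals is thus determined by $s$ linear inequalities in $(u,v)$.

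Consider the points $(u_j,u_j^2-\varepsilon)$, where $u_j=\frac14+3j\sqrt\varepsilon\le\frac12$ and $j\in\mathbb N$. There are at least $1/(12\sqrt\varepsilon)$ of them, and all satisfy $\psi$. The midpoint $(u,v)$ of two consecutive points has $v=u^2+\frac54\varepsilon$, so it satisfies $\phi_n$.

If two points agree on a linear inequality, then their midpoint agrees with them. Hence any two consecutive points differ on one of the $s$ inequalities. Along a parabola, each linear inequality changes its truth value at most twice. It follows that $2s+1\ge2^{2^{n-1}}/12$. ∎

## 7. Conclusion

For countable fragments that express couplings, separability in the coalgebraic μ-calculus reduces to satisfiability over a twin functor, and thereby to a one-step problem. Combining this with an algorithm for semilinear separation of semialgebraic sets, we have shown that it is ExpTime-complete to decide whether the polynomial inequalities in a probabilistic fixpoint formula can be avoided in favour of rational linear ones. The same complexity holds for the qualitative fragment, and for the graded fragment of the Presburger μ-calculus over finitely branching multigraphs.

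Our results do not cover separators restricted to single thresholds $\Pr(\phi)>b$, or to polynomials of a fixed degree above one. We also leave open whether the doubly exponential lower bound on separators holds for linear definitions.
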